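# A Sharp Complexity Threshold for Friction Contact and Other Structured Affine Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many affine variational inequalities (AVIs) consist of copies of a few local laws coupled by a symmetric matrix $W$. The main example is contact with Coulomb friction. We show that if the friction coefficient is $\mu$ and $I\preceq W\preceq\kappa I$, then this problem changes complexity exactly at $\mu=2\sqrt\kappa/(\kappa-1)$. Below this value the solution is unique, and a pivotal method that preserves the sparsity of $W$ finds it in $O(n)$ pivots for $n$ contacts. At this value uniqueness fails, but the problem can still be solved in polynomial time. Above it the problem is PPAD-complete, even at constant accuracy and even for elastic trusses on a flat foundation. The threshold is the same for all polygonal friction cones and, for approximate solutions, for the circular cone. These results follow from a general classification. For every finite set of well-posed, dissipative polyhedral laws, the problem is polynomially solvable, CLS-complete or PPAD-complete, and the local Jacobians determine which.

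## 1 Introduction

In this paper, we determine when the following structured problem can be solved efficiently. Given a symmetric positive definite matrix $W$ and a vector $q$, find $r=(r_1,\dots,r_n)$ and $u=(u_1,\dots,u_n)$ such that
$$u=Wr+q,\qquad (r_i,u_i)\in\Gamma_i\quad(i=1,\dots,n).\tag{1}$$
Each index $i$ is called a *site*, and each $\Gamma_i$ is a low-dimensional relation taken from a fixed list. In contact mechanics $r_i$ is a contact force, $u_i$ is a relative velocity or displacement, and $W$ is the Delassus or compliance matrix.

Kim, Huber and Ferris [19] write the friction contact problem as an AVI and solve it with their pivotal method PathAVI. They prove that the method finds a solution, and they show the practical value of preserving the structure of the data. Their worst-case bound is the number of faces of the feasible set, which is exponential in $n$. This leaves open whether the structure of (1) can guarantee efficiency, for PathAVI or for any other method.

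Earlier work gives partial answers for friction. Uniqueness and convergence of fixed-point iterations are known when $\mu$ is small [5, 15, 21]. The usual energy estimate requires $\mu<\kappa^{-1/2}$. Uniqueness can fail when $\mu$ is large [20], and critical coefficients for a given stiffness matrix are studied in [4]. Baraff's NP-hardness theorem [6] concerns a model that may have no solution, whereas (1) always has one. Practical solvers for the exact law are compared in [1], and the convergence of a recent one is established only empirically [25].

We locate the boundary of tractability. Let $\mu_c=2\sqrt\kappa/(\kappa-1)$. For polyhedral friction cones, Theorem 6.1 gives the following picture.

| Friction | Always unique? | Complexity |
|---|---|---|
| $\mu<\mu_c$ | yes | $O(n)$ pivots, strongly polynomial |
| $\mu=\mu_c$ | no | polynomial |
| $\mu>\mu_c$ | no | PPAD-complete, even at constant accuracy |

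Theorem 5.1 gives the corresponding classification for every admissible list of laws. In each case, hardness begins where an elementary contraction estimate stops working. A similar coincidence of uniqueness and tractability is known for counting independent sets [24, 27].

The main difficulty is to prove hardness arbitrarily close to the threshold. Since $W$ is symmetric, sites cannot be joined by one-way connections. The available range of $W$ leaves almost no slack, and every solution of the constructed instance has to be controlled. We tune each site so that it is monotone and has a continuum of solutions. An arbitrarily weak coupling then selects, among these solutions, one that solves a prescribed AVI on a box. Selection by a vanishing perturbation goes back to Browder [8], and here it is used as a reduction.

Section 2 introduces the model and the known results that we use. Section 3 contains the reduction and Section 4 the algorithms. Section 5 combines them into the classification, Section 6 treats friction, and Section 7 concludes.

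We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. For vectors and matrices partitioned by sites, $|x|_\infty=\max_i|x_i|$ and $\|S\|_\infty=\max_i\sum_j\|S_{ij}\|$. If $S$ is symmetric, then $\|S\|\le\|S\|_\infty$. The projector onto a convex set $C$ is $\pi_C$, and $N_C$ is its normal cone. Constants, including those in $O(\cdot)$, depend only on the fixed laws and spectral bounds.

## 2 Background

Fix rational numbers $0<\alpha<\beta$ and set
$$m=\frac{\alpha+\beta}2,\qquad \delta=\frac{\beta-\alpha}2,\qquad \rho=\frac\delta m<1 .$$

**Definition 2.1.** A *law* is a finite union $\Gamma$ of rational polyhedra in $\mathbb R^d\times\mathbb R^d$. It is *admissible* if the following conditions hold.

- **(A1)** For each $a\in\mathbb R^d$, exactly one pair $(r,u)\in\Gamma$ satisfies $mr-u=a$. We write $r=P(a)$.
- **(A2)** There is $K_0>0$ such that $\langle r,u\rangle\le K_0(1+|r|+|u|)$ on $\Gamma$.

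Condition (A1) says that an isolated site with $W=mI$ is well posed. Condition (A2) holds for every dissipative law, that is, whenever $\langle r,u\rangle\le0$. If each $\Gamma_i$ is described by a small AVI, possibly with auxiliary variables, then substituting $u=Wr+q$ turns (1) into an AVI over a product of polyhedra.

The map $P$ is single-valued and has a polyhedral graph, so it is continuous and piecewise affine. For each law we fix at most $h$ nonconstant rational affine *switching functions* $\ell$, with $|\nabla\ell|\le1$, whose zero sets cut $\mathbb R^d$ into closed full-dimensional *cells* on which $P$ is affine. On the cell $\sigma$ we write $P(a)=J_\sigma a+b_\sigma$.

Let $\mathcal L$ be a finite set of admissible laws, and let $\mathcal J$ be the set of all their Jacobians $J_\sigma$. Define
$$L=\max_{J\in\mathcal J}\|J\|,\qquad \theta=\delta L .$$
Each local map $P$ is $L$-Lipschitz.

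**Definition 2.2.** An instance of $\mathrm{SAVI}(\mathcal L)$ consists of laws $\Gamma_1,\dots,\Gamma_n\in\mathcal L$, a rational symmetric matrix $W$ with $\alpha I\preceq W\preceq\beta I$, and a rational vector $q$. The task is to find a rational solution of (1).

Put $S=mI-W$. The spectral bounds are equivalent to $\|S\|\le\delta$. Let $P$ act site by site, and define
$$T(a)=SP(a)-q,\qquad F(a)=a-T(a).$$
The pair $r=P(a)$, $u=mr-a$ satisfies all the laws, and $Wr+q-u=F(a)$. Thus solutions of (1) correspond bijectively to zeros of $F$. When $m=1$ and $P=\pi_C$, the map $F$ is the normal map used in [19]. We call $a$ an *$\varepsilon$-solution* if $|F(a)|_\infty\le\varepsilon$.

The following facts are proved in the Appendix.

**Lemma 2.1.**

(a) Every local map satisfies $|P(a)|\le|a|/m+K$ for a constant $K$. Every instance has a solution. One can compute an integer $R$ of polynomial bit size such that $|F(a)|\le1$ implies $|a|\le R$.

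(b) One can compute $\varepsilon>0$ of polynomial bit size such that any rational $\varepsilon$-solution yields an exact solution in polynomial time.

(c) $\mathrm{SAVI}(\mathcal L)$ belongs to PPAD.

Our reductions start from the problem $\mathrm{BOX}(A,b,\varepsilon)$: find $x\in[0,1]^N$ such that
$$(Ax+b)_i\,(y-x_i)\ge-\varepsilon\qquad\text{for all }y\in[0,1]\text{ and all }i .$$
After scaling, we assume that $\sum_j|A_{ij}|\le1$ and $|b_i|\le1$ for all $i$. We call $A$ *sparse* if for each $i$ at most three indices $j\ne i$ have $A_{ij}\neq0$ or $A_{ji}\ne0$. Recall that $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ [11].

**Theorem 2.1** (known results).

(i) [12] BOX is CLS-hard for symmetric $A$, with $\varepsilon$ given in binary.

(ii) [7, Theorem 4.1], see also [3]. BOX is PPAD-hard for $A=\Sigma Q$, where $Q$ is symmetric and $\Sigma$ is diagonal with entries $\pm1$.

(iii) [23] There is a constant $\varepsilon>0$ for which BOX is PPAD-hard for sparse $A$.

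Statement (i) concerns KKT points of quadratic programs over a box. An $\varepsilon$-solution satisfies one of the linear KKT systems to within $\sqrt\varepsilon$, so it can be rounded as in Lemma 2.1(b). Statement (ii) concerns stationary points of quadratic min-max problems. Statement (iii) concerns approximate Nash equilibria of two-action polymatrix games of degree three, with $x_i$ the probability of the first action.

## 3 Theoretical results

In this section, we show that $\mathrm{SAVI}(\mathcal L)$ can simulate BOX as soon as $\theta>1$. We first build a site that represents one variable in $[0,1]$, and then couple such sites.

### 3.1 Critical sites

**Definition 3.1.** A *critical site of sign $s\in\{1,-1\}$* consists of a law in $\mathcal L$ with local map $P$, a symmetric matrix $S_0$, vectors $c_0$ and $v$, and a number $\xi_0$, such that:

1. $\|S_0\|<\delta$, and $G(a)=a-S_0P(a)-c_0$ is monotone;
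2. $S_0v=\lambda v$ with $s\lambda>0$;
3. the function $\xi(r)=s\langle v,r\rangle+\xi_0$ maps $P(Z)$ onto $[0,1]$, where $Z=G^{-1}(0)$.

Lemma 2.1(a) gives $|G(a)|\ge(1-\rho)|a|-O(1)$, so $Z$ is compact. It is convex, being the zero set of a continuous monotone map. For $z,z'\in Z$ we have $z'-z=S_0(P(z')-P(z))$, and therefore
$$\langle v,z'-z\rangle=|\lambda|\,\big(\xi(P(z'))-\xi(P(z))\big).\tag{2}$$

**Proposition 3.1.**

(a) If $\theta\ge1$, some one-site instance with real data has a segment of solutions.

(b) If $\theta>1$, a critical site exists.

(c) Suppose that all matrices in $\mathcal J$ are symmetric, that one has an eigenvalue above $1/\delta$, and that one has an eigenvalue below $-1/\delta$. Then critical sites of both signs exist.

In (b) and (c), the data can be taken to be real algebraic numbers.

*Proof.* Choose a law, a cell $\sigma$ and unit vectors $e,f$ with $J_\sigma e=Lf$. Let $U=I$ if $e=f$, and otherwise let $U$ be the reflection that exchanges $e$ and $f$. Set $S_0=U/L$. Take a rational point $a^0$ in the interior of $\sigma$, and set $c_0=a^0-S_0P(a^0)$. Since $S_0J_\sigma e=e$, we have $G(a^0+te)=0$ for small $|t|$. If $\theta\ge1$, then $\|S_0\|=1/L\le\delta$, so $W=mI-S_0$ and $q=-c_0$ prove (a).

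If $\theta>1$, then $\|S_0\|<\delta$. The map $S_0P$ is nonexpansive, so $G$ is monotone. The eigenvectors of $S_0$ span the space, so one of them, $v$, satisfies $\langle v,e\rangle\ne0$. Its eigenvalue is $\lambda=\pm1/L$, and we let $s$ be its sign. On $Z$ we have
$$\langle v,z\rangle=\lambda\langle v,P(z)\rangle+\langle v,c_0\rangle .$$
Hence $\langle v,P(Z)\rangle$ is a compact interval of positive length. Scaling $v$ and choosing $\xi_0$ gives condition 3, which proves (b).

For (c), fix $s$. Let $L_s>1/\delta$ be the largest eigenvalue among the matrices $sJ$ with $J\in\mathcal J$. Choose a law and a cell attaining it, with eigenvector $e$, and set $S_0=sI/L_s$. The Jacobians $I-sJ/L_s$ of $G$ are positive semidefinite, so $G$ is monotone. The rest of the construction is unchanged, with $v$ a multiple of $e$.

All the numbers involved come from eigenvalue problems and linear programs with algebraic data. ∎

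Next we show that a weakly forced critical site solves a one-dimensional variational inequality. No prior information about the location of $a$ is needed.

**Lemma 3.1.** Fix a critical site and a constant $K_1$. Let $\eta>0$ be small enough, and suppose that
$$|g|\le K_1,\qquad |G(a)+\eta gv|\le K_1\eta^2 .$$
Then there is $x\in[0,1]$ such that $|x-\xi(P(a))|=O(\eta)$ and $g\,(y-x)\ge-O(\eta)$ for all $y\in[0,1]$.

*Proof.* A multifunction whose graph is a finite union of polyhedra is locally upper Lipschitz [22]. Applied to $G^{-1}$ at $0$, this gives $\operatorname{dist}(a,Z)=O(|G(a)|)$ whenever $|G(a)|$ is small. Hence some $z\in Z$ satisfies $|a-z|=O(\eta)$. Set $x=\xi(P(z))$, so that $|x-\xi(P(a))|=O(\eta)$.

Given $y\in[0,1]$, choose $z'\in Z$ with $\xi(P(z'))=y$. By monotonicity, the boundedness of $Z$, and (2),
$$0\le\langle G(a),a-z'\rangle=\eta g\langle v,z'-z\rangle+O(\eta^2)=\eta|\lambda|\,g\,(y-x)+O(\eta^2).$$
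Dividing by $\eta|\lambda|$ gives the result. ∎

### 3.2 Simulating an AVI on a box

Direct couplings between critical sites produce the matrices in Theorem 2.1(i) and (ii). To produce an arbitrary antisymmetric part, we pass the coupling through auxiliary sites that have a nonsymmetric Jacobian. This Jacobian need not be the one that attains $L$.

**Proposition 3.2.** Let $\theta>1$, and suppose that one of the following holds:

(i) $A$ is symmetric;

(ii) $A=\Sigma Q$ as in Theorem 2.1(ii), and critical sites of both signs exist;

(iii) $A$ is sparse, and some matrix in $\mathcal J$ is not symmetric.

Given $(A,b)$ and $\varepsilon\in(0,1]$, one can construct in polynomial time an instance of $\mathrm{SAVI}(\mathcal L)$ and a tolerance $\varepsilon'=\Theta(\varepsilon^2)$ such that every $\varepsilon'$-solution yields a solution of $\mathrm{BOX}(A,b,\varepsilon)$ in polynomial time. The instance satisfies $\|S\|_\infty\le\delta$ and $|q|_\infty=O(1)$. In case (iii), each block row of $W$ has at most seven nonzero blocks.

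*Proof.* Let $\zeta$ be a small rational number, and put $\eta=\zeta^2$.

*Step 1: the sites.* For each $i\le N$ take a critical site with data $(S_{0i},c_{0i},v_i,s_i)$ and map $G_i$, and write $\xi_i=\xi(r_i)$. In case (ii) choose $s_i=\Sigma_{ii}$. In the other cases use copies of a single critical site, of sign $s$.

In cases (i) and (ii) there are no other sites, and we set $B=0$.

In case (iii), choose a law and a cell with a nonsymmetric Jacobian $J$. Let $\bar a$ be a rational interior point of this cell, and let $\bar r=P(\bar a)$. Choose rational vectors $g',g''$ with
$$\langle g',Jg''\rangle-\langle g'',Jg'\rangle=-s .$$
For every pair $k=\{i,j\}$ with $i<j$ and $A_{ij}\ne A_{ji}$, add an auxiliary site with this law. Put
$$g_{ki}=(A_{ij}-A_{ji})\,g',\qquad g_{kj}=g'' .$$
For all $i$ and $j$, including $i=j$, define
$$B_{ij}=-s\sum_{k\ni i,j}\langle g_{ki},Jg_{kj}\rangle .$$
Then $B_{ij}-B_{ji}=A_{ij}-A_{ji}$, so $A-B$ is symmetric.

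In all three cases, $A'=A-B$ has bounded absolute row sums and satisfies $s_jA'_{ij}=s_iA'_{ji}$.

*Step 2: the coupling.* With $r=P(a)$, consider the equations
$$a_i=S_{0i}r_i+c_{0i}-\eta\,(A'\xi+b)_i\,v_i+s_i\zeta\sum_{k\ni i}\langle g_{ki},r_k-\bar r\rangle\,v_i,\tag{3}$$
$$a_k=\bar a+\zeta\sum_{j\in k}\xi_j\,g_{kj}.\tag{4}$$
They have the form $a=SP(a)-q$ with $|q|_\infty=O(1)$. Apart from the diagonal terms $S_{0i}$, the blocks of $S$ are
$$S_{ij}=-\eta s_jA'_{ij}v_iv_j^{T},\qquad S_{ik}=s_i\zeta\,v_ig_{ki}^{T},\qquad S_{ki}=s_i\zeta\,g_{ki}v_i^{T}.$$
Thus $S$ is symmetric, and $\|S\|_\infty\le\max_i\|S_{0i}\|+O(\zeta)$.

Round $S$ and $q$ to rational data, keeping the symmetry and the zero blocks, with errors at most $\eta^2$ in $\|\cdot\|_\infty$ and $|\cdot|_\infty$. This takes polynomial time, because only finitely many fixed algebraic numbers occur. For small $\zeta$ the rounded matrix satisfies $\|S\|\le\|S\|_\infty\le\delta$. Hence $W=mI-S$ and $q$ form a valid instance. In case (iii), a critical site is linked to itself, to at most three other critical sites, and to at most three auxiliary sites.

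*Step 3: decoding.* Let $a$ be an $\eta^2$-solution. Lemma 2.1(a) and $\|S\|_\infty\le\delta$ give $|a|_\infty\le\rho|a|_\infty+O(1)$. Hence every $a_i$, $r_i$ and $\xi_i$ is $O(1)$, uniformly in $N$. It follows that the unrounded equations (3) and (4) hold up to errors $O(\eta^2)$.

By (4), each $a_k$ lies within $O(\zeta)$ of $\bar a$, and therefore in the chosen cell. Thus
$$r_k-\bar r=\zeta\sum_{j\in k}\xi_j\,Jg_{kj}+O(\eta^2).$$
The last term of (3) then equals $-\eta(B\xi)_iv_i+O(\eta^2)$, and so
$$G_i(a_i)=-\eta\,(A\xi+b)_i\,v_i+O(\eta^2).$$

Apply Lemma 3.1 at each critical site. We obtain $x\in[0,1]^N$ with $|x-\xi|_\infty=O(\eta)$ and
$$(A\xi+b)_i\,(y-x_i)\ge-O(\eta)\qquad\text{for all }y\in[0,1].$$
Compute $\xi$ to accuracy $\eta$ and project it onto the box. The resulting point $\hat x$ is within $O(\eta)$ of both $x$ and $\xi$ in every coordinate. Hence $\hat x$ solves $\mathrm{BOX}(A,b,O(\eta))$. It remains to choose $\zeta$ so that $\eta$ is a small constant multiple of $\varepsilon$, and to set $\varepsilon'=\eta^2$. ∎

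### 3.3 Additional membership result

Symmetric Jacobians do not always turn (1) into a minimization problem, as case (ii) above shows. They do so under a one-sided bound. The proof uses an energy of Hopfield's type [17] and is given in the Appendix.

**Proposition 3.3.** Suppose that all matrices in $\mathcal J$ are symmetric. If their eigenvalues are all at least $-1/\delta$, or all at most $1/\delta$, then $\mathrm{SAVI}(\mathcal L)$ belongs to CLS.

## 4 Computing a solution with linearly many pivots

In this section, we treat the case $\theta\le1$. The map $T$ is $\theta$-Lipschitz, so for $\theta<1$ it has a unique fixed point $a^*$. For friction, $a\mapsto T(a)$ is a classical projection iteration; see [1, 2]. We use a few steps of it to choose pivots.

The method identifies one sign of the solution in each round, by a proximity argument in the style of Tardos [26] and Ye [28]. The closest result is due to Chen and Xia [9], who prove a linear pivot bound for absolute value equations that are contractive in the maximum norm. Here the contraction is Euclidean, the laws are arbitrary, and the pivot bound does not depend on the contraction factor.

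A *basis* $\sigma=(\sigma_1,\dots,\sigma_n)$ assigns a cell to each site. Let $P_\sigma(a)=J_\sigma a+b_\sigma$ be the corresponding affine map, with $J_\sigma$ block diagonal. The basis matrix $I-SJ_\sigma$ is invertible because $\|SJ_\sigma\|\le\theta<1$. Its nonzero blocks occur only where those of $W$ do. A *pivot* changes one cell, and hence one block column.

By Hoffman's bound [16], there is a constant $H\geq 1$ such that the distance from a point to any cell is at most $H$ times its largest violation of the inequalities $\pm\ell\ge0$ defining that cell. Choose an integer $k=O(\log(n+1))$ such that
$$\theta^k\,\frac{2H\sqrt n}{1-\theta}\le\frac13 .$$

**Algorithm 1.** Start from any basis, with no signs recorded, and repeat the following steps.

1. Solve $(I-SJ_\sigma)a^0=Sb_\sigma-q$. If $F(a^0)=0$, return $a^0$.
2. Compute $\hat a=T^k(a^0)$.
3. Among the pairs $(i,\ell)$ with no recorded sign, where $\ell$ is a switching function of site $i$, choose one that maximizes $|\ell(\hat a_i)|$. Record the sign of $\ell(\hat a_i)$.
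4. If $\sigma_i$ disagrees with this sign, pivot to a cell that agrees with all signs recorded at site $i$.

**Proposition 4.1.** If $\theta<1$, Algorithm 1 returns $a^*$ after at most $hn$ pivots. It uses $O(n^3\log n)$ arithmetic operations on numbers of polynomial bit size.

*Proof.* We show by induction that for every recorded pair, $\ell(a_i^*)$ is nonzero and has the recorded sign. This also shows that step 4 can be carried out, since any cell containing $a_i^*$ agrees with the recorded signs.

Let $\Delta$ be the maximum of $|\ell(a^*_i)|$ over the unrecorded pairs, with $\Delta=0$ if there are none. The point $a_i^*$ can violate only unrecorded inequalities of $\sigma_i$, so $\operatorname{dist}(a_i^*,\sigma_i)\le H\Delta$. The maps $P$ and $P_\sigma$ are $L$-Lipschitz and agree on the cells of the basis. Therefore
$$|P_\sigma(a^*)-P(a^*)|\le2LH\sqrt n\,\Delta .$$
Subtracting $a^*=SP(a^*)-q$ from $a^0=SP_\sigma(a^0)-q$ gives
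$$|a^0-a^*|\le\theta|a^0-a^*|+2\theta H\sqrt n\,\Delta .$$

If $\Delta=0$, then $a^0=a^*$ and the algorithm stops. Otherwise, the choice of $k$ gives $|\hat a-a^*|\le\Delta/3$. The pair chosen in step 3 then satisfies
$$|\ell(\hat a_i)|\ge 2\Delta/3,\qquad |\ell(\hat a_i)-\ell(a_i^*)|\le\Delta/3 ,$$
so the recorded sign is correct.

Each completed round records a new pair, so there are at most $hn$ of them. A round needs one update of bounded rank and $k$ evaluations of $T$, which cost $O(n^2\log n)$ operations. In each round, $a^0$ solves a linear system formed directly from the input, and $\hat a$ is obtained from it by $k$ affine maps. Hence all bit sizes are polynomial. ∎

At the threshold the contraction is lost, but a cutting-plane argument known for nonexpansive maps [18] still applies.

**Proposition 4.2.** If $\theta\le1$, then $\mathrm{SAVI}(\mathcal L)$ can be solved in polynomial time.

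*Proof.* Let $a^*$ be a zero of $F$, and let $\varepsilon\le 1$ be as in Lemma 2.1(b). Expanding $|T(a)-a^*|^2\le|a-a^*|^2$ gives
$$\langle F(a),a-a^*\rangle\ge\tfrac12|F(a)|^2 .$$
If $|F(a)|>\varepsilon$, then every $x$ with $|x-a^*|\le\varepsilon/4$ satisfies
$$\langle F(a),x-a\rangle\le-\varepsilon^2/4 .\tag{5}$$
Run the central-cut ellipsoid method [13, Theorem 3.2.1] from the ball of radius $R+1$, using $F(a)$ as the cut at the center $a$. These cuts never remove the ball of radius $\varepsilon/4$ around $a^*$. By the volume bound, a center with $|F(a)|\le\varepsilon$ is found in polynomial time. Lemma 2.1(b) converts it into an exact solution. ∎

## 5 Worst-case complexity: the classification

We now combine the results of the last two sections.

**Theorem 5.1.** Let $\mathcal L$ be a finite set of admissible laws. All instances with real data have a unique solution if and only if $\theta<1$. Moreover, exactly one of the following cases occurs.

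(a) $\theta\le1$. Then $\mathrm{SAVI}(\mathcal L)$ is solvable in polynomial time. If $\theta<1$, it is solvable in strongly polynomial time with at most $hn$ pivots.

(b) $\theta>1$, all matrices in $\mathcal J$ are symmetric, and their eigenvalues are all at least $-1/\delta$ or all at most $1/\delta$. Then $\mathrm{SAVI}(\mathcal L)$ is CLS-complete.

(c) Neither (a) nor (b) holds. Then $\mathrm{SAVI}(\mathcal L)$ is PPAD-complete.

If $\theta>1$ and some matrix in $\mathcal J$ is not symmetric, then finding an $\varepsilon$-solution is PPAD-hard for a constant $\varepsilon>0$. This holds even when $|q|_\infty=O(1)$ and $W$ has at most seven nonzero blocks in each block row.

*Proof.* The uniqueness statement follows from the contraction principle and Proposition 3.1(a). Case (a) follows from Propositions 4.1 and 4.2.

In case (b), membership is Proposition 3.3. Hardness follows from Proposition 3.2(i) and Theorem 2.1(i).

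In case (c), membership is Lemma 2.1(c). If some Jacobian is not symmetric, then Proposition 3.2(iii) and Theorem 2.1(iii) give hardness, in the stronger form stated. Otherwise the Jacobians have eigenvalues above $1/\delta$ and below $-1/\delta$. Then Propositions 3.1(c) and 3.2(ii), together with Theorem 2.1(ii), give hardness. ∎

Let us give an example of case (b). A scalar cohesive contact with softening slope $\gamma\in(0,1/m)$ has the three branches
$$\{u=0,\ r\ge-1\},\qquad\{0\le u\le1/\gamma,\ r=\gamma u-1\},\qquad\{u\ge1/\gamma,\ r=0\}.$$
This law is admissible, and $P$ has slopes $1/m$, $-\gamma/(1-m\gamma)$ and $0$. The problem is therefore polynomially solvable for $\gamma\le1/\beta$ and CLS-complete for $1/\beta<\gamma<1/m$.

## 6 Friction contact problems

### 6.1 The threshold for Coulomb friction

Split $r=(r_\nu,r_\tau)$ and $u=(u_\nu,u_\tau)$ into normal and tangential parts. Let $D$ be a compact convex subset of the tangent space with $0\in D$, and let $\mu=\max_{x\in D}|x|>0$. Coulomb's law is
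$$0\le r_\nu\perp u_\nu\ge0,\qquad r_\tau\in r_\nu D,\qquad -u_\tau\in N_{r_\nu D}(r_\tau).\tag{6}$$
Planar contact has $D=[-\mu,\mu]$, and isotropic spatial contact has a disk $D$. The AVI of [19, Section 6.3] is (1) and (6) with a polygon $D$. Its auxiliary variable has normal component $\max_{x\in D}\langle-u_\tau,x\rangle$.

**Proposition 6.1.** If $D$ is a rational polytope, then (6) is an admissible law. It has $L=\sqrt{1+\mu^2}/m$, and one of its Jacobians is not symmetric.

*Proof.* Since $0\in D$, we have $\langle r,u\rangle=\langle r_\tau,u_\tau\rangle\le0$, which gives (A2). Solving $mr-u=a$, first for the normal part and then for the tangential part, gives (A1) with
$$mP(a)=\big(a_\nu^+,\ \pi_{a_\nu^+D}(a_\tau)\big),\qquad a_\nu^+=\max(a_\nu,0).\tag{7}$$
For $a_\nu<0$ the Jacobian is zero. Suppose that $a_\nu>0$ and that the projection lies in the relative interior of $a_\nu\Phi$, where $\Phi$ is a face of $D$. Then the projection equals $\Pi a_\tau+a_\nu w$. Here $\Pi$ is the orthogonal projector onto the subspace parallel to $\Phi$, and $w$ is the point of least norm in $\operatorname{aff}\Phi$. As $w$ is orthogonal to that subspace,
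$$|mJx|^2=(1+|w|^2)\,x_\nu^2+|\Pi x_\tau|^2 .$$
We always have $|w|\le\mu$. Equality holds when $\Phi$ is a vertex of largest norm, and this occurs on a full-dimensional region. There $mJx=(x_\nu,\,x_\nu w)$, so $J$ is not symmetric. ∎

The law (6) is invariant under positive scaling of $u$, so only the ratio $\kappa=\beta/\alpha$ matters.

**Theorem 6.1.** Fix a rational $\kappa>1$, and let $D$ be a rational polytope. Consider (1) and (6) with $I\preceq W\preceq\kappa I$, and set
$$\mu_c=\frac{2\sqrt\kappa}{\kappa-1}.$$

(a) If $\mu<\mu_c$, every instance has a unique solution, and Algorithm 1 finds it in $O(n)$ pivots. For planar contact, $3n$ pivots suffice.

(b) If $\mu=\mu_c$, some instance with real data has a segment of solutions, but the problem is solvable in polynomial time.

(c) If $\mu>\mu_c$, the problem is PPAD-complete. For a constant $\varepsilon>0$, finding an $\varepsilon$-solution is PPAD-hard, even with $|q|_\infty=O(1)$ and at most seven nonzero blocks in each block row of $W$.

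Now let $D$ be a disk of rational radius $\mu$. Then all instances have a unique solution if and only if $\mu<\mu_c$. If $\mu\le\mu_c$, an $\varepsilon$-solution can be found in time polynomial in the input size and $\log(1/\varepsilon)$. If $\mu>\mu_c$, finding one is PPAD-complete for a constant $\varepsilon$.

*Proof.* By Proposition 6.1,
$$\theta=\frac{\kappa-1}{\kappa+1}\sqrt{1+\mu^2}.$$
Hence $\theta-1$ has the same sign as $\mu-\mu_c$, and (a)–(c) follow from Theorem 5.1. In the plane, the switching functions are multiples of $a_\nu$ and $a_\tau\pm\mu a_\nu$, so $h=3$.

For the disk, formula (7) still holds, and $|P(a)|\le|a|/m$ because the law is dissipative. Approximating the disk by inscribed polygons shows that $P$ is Lipschitz with constant $\sqrt{1+\mu^2}/m$. This gives uniqueness for $\mu<\mu_c$. The proofs of Proposition 4.2 and Lemma 2.1(c) apply without their final rounding step. It suffices to evaluate $P$ to polynomially many bits, because (5) has slack $\varepsilon^2/4$.

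For the negative statements, embed a planar instance by adding a second tangential coordinate at each contact. Let $W$ equal $mI$ on the new coordinates, with no coupling to the old ones, and let $q$ vanish there. When the new coordinates of $a$ are zero, (7) reduces to the planar map. Thus nonuniqueness carries over.

In any $\varepsilon$-solution, the new coordinates of $a$ have absolute value at most $\varepsilon$. The hard instances satisfy $\|S\|_\infty\le\delta$, so deleting these coordinates gives a $(1+\theta)\varepsilon$-solution of the planar instance. Thus hardness carries over as well. ∎

In particular, unless $\mathrm{PPAD}=\mathrm{FP}$, no efficiently computable choice of starting point or covering vector makes PathAVI polynomial on the class $\mu>\mu_c$.

### 6.2 Elastic trusses

The hard instances can be realized mechanically. By a *truss* we mean a planar, linearly elastic, pin-jointed framework whose bars may cross or overlap. Some joints are fixed, and $n$ loaded joints rest on a straight rigid foundation. If $W$ is the compliance matrix at these $n$ joints and $f$ is the load, then the static contact problem is (1) and (6) with $q=Wf$. The construction below is a simple case of network synthesis; see [14] for the general theory.

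**Corollary 6.1.** For rational $\mu>\mu_c$, the static contact problem is PPAD-complete for trusses whose compliance satisfies $I\preceq W\preceq\kappa I$.

*Proof.* Membership follows from Theorem 6.1. For hardness, take the planar instance built in Proposition 3.2(iii). Its matrix $W$ is within $O(\zeta)$, in $\|\cdot\|_\infty$, of a block diagonal matrix with spectrum in $[1,\kappa]$. By the Neumann series, $X=W^{-1}$ satisfies
$$\sum_{j\ne i}\|X_{ij}\|=O(\zeta).$$
Also $X_{ii}\succeq I/\kappa$. We build a truss with stiffness matrix $X$ at the contact joints.

Place contact joint $i$ at abscissa $i$. For $i<j$, expand $X_{ij}$ in the basis of the four matrices $pp'^{T}$, where in normal and tangential coordinates
$$p\in\{(1,1),(1,2)\},\qquad p'\in\{(1,-1),(1,-2)\}.$$
Consider one nonzero term $c\,pp'^T$. The line through joint $i$ along $p$ meets the line through joint $j$ along $p'$ above the foundation. Put a free joint there, with displacement $z$. Connect it to $i$, to $j$, and to a fixed joint in the direction $p\pm p'$, where $\pm$ is the sign of $c$. Choose the three stiffnesses so that the energy is
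$$\tfrac{3|c|}2\Big(\langle p,z-u_i\rangle^2+\langle p',z-u_j\rangle^2+\langle p\pm p',z\rangle^2\Big).$$
Its minimum over $z$ is $\frac{|c|}2\big(\langle p,u_i\rangle\pm\langle p',u_j\rangle\big)^2$. This contributes $c\,pp'^T$ to block $(i,j)$, and $O(|c|)$ to the two diagonal blocks.

The total contribution to each diagonal block is $O(\zeta)$. For small $\zeta$, the remainder of $X_{ii}$ is therefore positive definite. It is a sum of two rational positive semidefinite matrices of rank one, which we realize by two bars to fixed joints. Finally, set $f=Xq$. The construction takes polynomial time. ∎

### 6.3 Regularized multibody problems

For rigid bodies $W$ is often singular, and it is common to replace it by $W+\omega I$. Theorem 6.1 gives the exact amount of regularization needed for a worst-case guarantee.

**Corollary 6.2.** Fix a rational $\omega>0$ and a rational polytope $D$. Consider the friction contact problem with matrix $W+\omega I$, where $0\preceq W\preceq I$. It is solvable in polynomial time if
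$$\omega\ge\tfrac12\big(\sqrt{1+\mu^2}-1\big),$$
and it is PPAD-complete otherwise.

*Proof.* The matrices $W+\omega I$ are exactly the symmetric matrices with spectrum in $[\omega,1+\omega]$. For this interval, $\theta=\sqrt{1+\mu^2}/(1+2\omega)$. ∎

For $\mu=0.3$, the critical condition number is about $46.4$, and the critical regularization is about $2.2\%$ of $\|W\|$.

## 7 Conclusions

We have classified the complexity of AVIs built from admissible local laws and a symmetric coupling with bounded spectrum. One local quantity, $\theta$, decides both uniqueness and tractability. For Coulomb friction, the boundary is $\mu=2\sqrt\kappa/(\kappa-1)$. Below it a structure-preserving pivotal method needs only linearly many pivots. Above it no method is polynomial unless $\mathrm{PPAD}=\mathrm{FP}$.

These are worst-case statements, so they are consistent with the good performance reported in [19] on large collections of contact problems. The classification does not cover laws that violate (A1), and we have not tested Algorithm 1 numerically.

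## Appendix

*Proof of Lemma 2.1.* (a) Let $r=P(a)$ and $u=mr-a$. By (A2),
$$m|r|^2\le|r||a|+K_0\big(1+(1+m)|r|+|a|\big).$$
With $K'=1+K_0(1+2m)$, this implies
$$(|r|+K_0)\,|a|\ge(|r|+K_0)(m|r|-K').$$
Hence $|r|\le|a|/m+K$ with $K=K'/m$. Consequently,
$$|T(a)|\le\rho|a|+c,\qquad c=\delta K\sqrt n+|q| .$$
Choose an integer $R\ge(c+1)/(1-\rho)$ of polynomial bit size. Then $T$ maps the ball of radius $R$ into itself, so it has a fixed point by Brouwer's theorem. Moreover, $|a|\le|T(a)|+1$ implies $|a|\le R$.

(b) Choose a cell $\sigma_i$ containing $a_i$ at each site. On the product of these cells $F$ is affine. Minimize the largest absolute coordinate of $F$ over this product. This is a linear program whose size is polynomial in the size of the instance, uniformly over the choice of cells. Its optimal value is either zero or at least $2^{-\phi}$, for a polynomially bounded $\phi$. If $\varepsilon<2^{-\phi}$, the value is zero, and an optimal point is an exact solution.

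(c) Let $Y$ be the box centered at the origin with half-width $R$. Finding a point that is moved by at most $\varepsilon$ under a polynomially computable, polynomially continuous self-map of a box is in PPAD [10, Proposition 2.2]. Apply this to $\pi_Y\circ T$. If $|a-\pi_Y(T(a))|\le\varepsilon\le1$, then $|a|\le|T(a)|+1$. Hence $|a|\le R$ and $T(a)\in Y$. Thus $a$ is an $\varepsilon$-solution, and (b) applies. ∎

*Proof of Proposition 3.3.* By Lemma 2.1(c), it suffices to prove membership in PLS. Replacing $(P,S)$ by $(-P,-S)$ leaves $F$ and the growth bound unchanged. We may therefore assume that $J\succeq-I/\delta$ for all $J\in\mathcal J$.

Let $\varepsilon\le1$ be as in Lemma 2.1(b). Set $t=1-\varepsilon/(4R)$, and define
$$\tilde P=t\delta P,\qquad \tilde S=tS/\delta,\qquad \tilde F(a)=a-\tilde S\tilde P(a)+q .$$
If $|\tilde F(a)|\le\varepsilon/2$, the estimates in the proof of Lemma 2.1(a) give $|a|\le R$ and
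$$|F(a)-\tilde F(a)|\le(1-t^2)R\le\varepsilon/2 .$$
It is therefore enough to find $a$ with $|\tilde F(a)|\le\varepsilon/2$.

The map $a\mapsto y=a+\tilde P(a)$ is continuous and piecewise affine, with symmetric Jacobians $\succeq(1-t)I$. It is thus the gradient of a strongly convex piecewise quadratic function $\varphi$, and its inverse is $\nabla\varphi^*$, where $\varphi^*$ is the convex conjugate. Both $\varphi^*$ and $\nabla\varphi^*$ can be evaluated in polynomial time, site by site, by trying each cell. Define
$$V=(I+\tilde S)^{-1}\tilde S,\qquad q'=(I+\tilde S)^{-1}q,\qquad E(y)=\varphi^*(y)-\tfrac12\langle y,Vy\rangle+\langle q',y\rangle .$$
Then $\nabla E(y)=(I+\tilde S)^{-1}\tilde F(a)$, and $\nabla E$ is Lipschitz with constant $2/(1-t)$.

Since $V\preceq I/2$,
$$\langle\nabla E(y),y\rangle\ge\langle a,y\rangle-\tfrac12|y|^2-|q'||y|=\tfrac12\big(|a|^2-|\tilde P(a)|^2\big)-|q'||y| .$$
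We also have $|\tilde P(a)|\le\rho|a|+\delta K\sqrt n$. Hence there is a computable $R'$ of polynomial bit size such that $\langle\nabla E(y),y\rangle>1$ whenever $|y|\ge R'$.

Let $Y'$ be the box centered at the origin with half-width $R'+1$. Consider the problem of finding $y\in Y'$ such that
$$\langle\nabla E(y),y'-y\rangle\ge-\varepsilon/4\qquad\text{for all }y'\in Y' .$$
This problem is in PLS: projected gradient steps, rounded to a grid of polynomial bit size, decrease $E$ until such a point is reached; see [11].

Taking $y'=0$ shows that $|y|<R'$. The unit ball around $y$ then lies in $Y'$, so $|\nabla E(y)|\le\varepsilon/4$. Since $\|I+\tilde S\|\le2$, the point $a=\nabla\varphi^*(y)$ satisfies $|\tilde F(a)|\le\varepsilon/2$. ∎
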